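\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.82]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A square-root law for computing discrete-time Riccati costs\\
to high accuracy by matrix-vector products}
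\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a discrete-time algebraic Riccati equation with $l$ outputs and $m$ inputs, the Toeplitz-structured closed form of Guo and Liang gives the $t$-th Riccati iterate from about $lt$ products with the state matrix $A$.
We determine how far this count can be lowered when one wants the optimal costs of $k\le r=\min\{l,m\}$ initial states.
Suppose that the closed loop decays like $\rho^j$ and the iterates converge like $\rho^{2j}$, with $1/2\le\rho<1$, and that $t$ is large in terms of the other parameters.
Then accuracy $\rho^{2t}$ costs $\Theta(t\sqrt{kr})$ exact products with $A$ or $A^{\T}$ in the worst case, with absolute constants.
The upper bound is deterministic and allows $A$ to be unstable.
The lower bound holds for all randomized adaptive algorithms, on stable systems of dimension polynomial in $t$ and $r$.
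It follows that, for fixed $\rho$ and unrestricted $l,m$, a single cost with error $\varepsilon$ can require $\Omega(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon))$ products, whereas $O(\ln(1/\varepsilon))$ suffice for Stein equations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{eq:dare}
X=C^{\T}C+A^{\T}X(I+BB^{\T}X)^{-1}A,\qquad A\in\R^{n\times n},\ B\in\R^{n\times m},\ C\in\R^{l\times n},
\end{equation}
with $(A,B)$ stabilizable and $(C,A)$ detectable. It has a unique positive semi-definite solution $X_\star$.
The number $\xi^{\T}X_\star\xi$ is the \emph{optimal cost} of the state $\xi$, namely the minimum of $\sum_{j\ge0}(\|Cx_j\|^2+\|u_j\|^2)$ subject to $x_{j+1}=Ax_j+Bu_j$ and $x_0=\xi$.

The fixed point iteration for \eqref{eq:dare} with $X_0=0$ produces a nondecreasing sequence $X_j\to X_\star$.
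Guo and Liang \cite[Theorem~3.1]{GL} write its terms as
\begin{equation}\label{eq:closed}
X_t=V_t^{\T}(I+T_tT_t^{\T})^{-1}V_t,
\end{equation}
where $V_t$ stacks $C,CA,\dots,CA^{t-1}$, and $T_t$ is strictly lower triangular block-Toeplitz with $(i,j)$ block $CA^{i-j-1}B$.
Their FFT-based Toeplitz-structured approximation (FTA) evaluates \eqref{eq:closed} directly, in response to their question of how much the iteration can be accelerated.
It skips the intermediate iterates but still spends $l$ products with $A$ for each of them.
These products are the main expense when $A$ is a time step of a large simulation. We ask how many are needed if only the costs of $k$ given states are wanted.

The usual methods fall into two classes:
\begin{enumerate}
\item methods that build a factor of $X_t$, such as FTA and the Chandrasekhar recursion \cite{MSK}, which use about $lt$ products whatever $k$ is (the continuous-time relative RADI \cite{RADI} uses shifted solves instead);
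\item matrix-free minimization over the controls, with one forward and one backward sweep per iteration. For stable $A$ and fixed conditioning it matches the accuracy of $X_t$ in $O(t)$ iterations, so it uses $O(kt^2)$ products whatever $l$ and $m$ are.
\end{enumerate}
We show that at high accuracy a combination of the two attains the geometric mean of $kt$ and $rt$, where $r=\min\{l,m\}$, and that nothing does better.

To state this, let $A_j=(I+BB^{\T}X_j)^{-1}A$ and $A_\star=(I+BB^{\T}X_\star)^{-1}A$.
For $\rho\in[1/2,1)$ and $\kappa\ge1$, let $\cS(\rho,\kappa,l,m)$ be the set of stabilizable and detectable triples, of any dimension $n$, with
\begin{equation}\label{eq:class}
\|A\|,\|B\|,\|C\|\le\kappa,\qquad \|A_\star^j\|\le\kappa\rho^j,\qquad \|X_\star-X_j\|\le\kappa\rho^{2j}\qquad(j\ge0).
\end{equation}
Every stabilizable and detectable triple satisfies \eqref{eq:class} with some $\kappa$ once $\rho$ exceeds the spectral radius of $A_\star$. This follows from $A_j\to A_\star$ and the identity \cite[proof of Lemma~3.2]{GL}
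\begin{equation}\label{eq:error}
X_\star-X_{j+1}=A_\star^{\T}(X_\star-X_j)A_j.
\end{equation}

An algorithm receives the parameters, the matrices $B,C$, and unit vectors $\xi_1,\dots,\xi_k$.
It learns about $A$ only through exact products $Av$ or $A^{\T}v$, with vectors $v$ chosen adaptively and possibly at random. All other computation is free.
On every triple in $\cS(\rho,\kappa,l,m)$ it must, with probability at least $2/3$, return all the costs $\xi_i^{\T}X_\star\xi_i$ with error at most $\rho^{2t}$.
Let $Q$ be the least number of products that suffices in the worst case.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1>0$ with the following property.
Let $\rho\in[1/2,1)$, $\kappa\ge1$ and $1\le k\le r=\min\{l,m\}$, and let the positive integer $t$ satisfy
\begin{equation}\label{eq:hyp}
t\sqrt{k/r}\,\ln(1/\rho)\ge c_1\ln(2\kappa rt).
\end{equation}
Then
\[
c_0\,t\sqrt{kr}\le Q\le16\,t\sqrt{kr}.
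\]
The upper bound is attained deterministically.
The lower bound already holds for triples in $\cS(\rho,1,l,m)$ with $\|A\|\le\rho$ and $n\le(2rt)^{O(1)}$.
\end{theorem}

Condition \eqref{eq:hyp} holds for all large $t$ when the other parameters are fixed.
In that regime, and for $l\le m$, the count of FTA can be lowered by a factor of order $\sqrt l$ for one state, and by no more. For $l$ states it is optimal up to a constant factor.
The theorem also separates the DARE from the Stein equation, which is the case $B=0$.

\begin{corollary}\label{cor:stein}
Fix $\rho\in[1/2,1)$ and $\kappa\ge1$, and let $k=1$. If $t$ is large and $l,m\ge t^2$, then $Q\ge c(\rho)\,t^2/\ln t$ with $c(\rho)>0$.
For the triples of the same class with $B=0$, $t+O(1)$ products suffice.
\end{corollary}

The ingredients of the upper bound are known. It combines \eqref{eq:closed} with defect correction \cite{MT}, called incorporation in \cite{GL}, in the form of a prestabilizing feedback \cite{RKR}.
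The closest method we know is that of McInerney, Kerrigan and Constantinides \cite{MKC}, who precondition the block-Toeplitz Hessian of the control problem with the exact $X_\star$.
We use an early iterate instead and balance its price against the number of sweeps.

The main contribution is the lower bound.
Lower bounds for randomized matrix-vector algorithms were developed in \cite{BHSW,Chewi}, and tight ones for linear systems were recently proved in \cite{DEM,Shamir,CEMMU}.
The tight bounds reduce the number of products to the degree of a polynomial in $A$.
Here Krylov vectors of degree $O(t)$ suffice by \eqref{eq:closed}, so the degree cannot account for the factor $\sqrt{kr}$.
The Riccati query bounds in \cite{WWLLJ} concern quantum algorithms and condition parameters.
We know of no earlier lower bound for a single optimal cost that grows with the rank.

Our proof follows a Gram determinant of the unexplored parts of the optimal states and costates.
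Its logarithm, in units of $\ln(1/\rho)$, starts at order $kt^2$ and must end near zero.
After $q$ products, the unexplored part of the system still connects states to costates along paths of length $O((q+kt)/r)$.
This keeps the trajectory unpredictable, and one product can lower the logarithm only by that order. Hence $q(q+kt)/r$ must reach order $kt^2$.
The use of a determinant to measure progress goes back at least to Morgenstern \cite{Morg}.

Section~\ref{sec:prelim} states two lemmas, whose proofs are in Appendix~\ref{sec:app}.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:main}, and Section~\ref{sec:concl} lists what remains open.

\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\delta=1-\rho$.
The adjoint of a convolution operator $\cG$ is $\cG^*$.
For a function $f$ of an orthogonal matrix $U$ and a skew-symmetric $\Omega$, we write $\partial_\Omega f(U)=\frac{d}{d\tau}f(Ue^{\tau\Omega})|_{\tau=0}$.
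Since $\ln(1/\rho)\le2\delta\le1$, condition \eqref{eq:hyp} makes $t\delta$ and $t\sqrt{k/r}$ as large as we wish when $c_1$ is large.

\section{Preliminary}\label{sec:prelim}

Let $\cP$ be the space of polynomials $a(w)=\sum_{s\ge1}a_sw^s$ with $a_s\in\R^r$, with inner product $\langle a,b\rangle=\sum_sa_s^{\T}b_s$.
The backward shift $Sa=\sum_{s\ge1}a_{s+1}w^s$ is the adjoint of multiplication by $w$.
The first lemma is a consequence of the Blaschke--Potapov factorization \cite{Pot}. The ratio $d/r$ in its exponent is the source of the square root.

\begin{lemma}\label{lm:shift}
Let $\cN\subset\cP$ be an $S$-invariant subspace of dimension at most $d$, and let $0<\lambda<1$.
There are $\theta_1,\dots,\theta_r\in\cP$, of norm one and degree at most $2d+1$, such that
\begin{enumerate}
\item $\theta_i\perp\cN$, and $\theta_i(\lambda^2w)f(w)\perp\cN$ for every real scalar polynomial $f$;
\item $\sum_{i=1}^r\|\theta_i(w)\|^2\ge r|w|^{2+4d/r}$ for every complex $w$ with $|w|\le1$.
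\end{enumerate}
\end{lemma}

The second lemma says that a function of low degree is rarely much smaller than its derivative.
It is a version for orthogonal matrices of Kane's strong anticoncentration estimate for Gaussian polynomials \cite{Kane}.

\begin{lemma}\label{lm:anti}
Let $\cR\subset\R^N$ be a subspace, and call a skew-symmetric $\Omega$ admissible if $\Omega\cR=0$.
Let $U$ be a random orthogonal matrix whose law is invariant under $U\mapsto Ue^{\Omega}$ for all admissible $\Omega$.
Let $f=f_1/f_2$, where $f_1,f_2$ are real polynomials of degree at most $D$ in the entries of $U$, and $f_2$ vanishes at no orthogonal matrix.
Then for any $K>0$, with probability at least $1-2N^2D^2/K$,
\[
|\partial_\Omega f(U)|\le KN^2\|\Omega\|\,|f(U)|\qquad\text{for all admissible $\Omega$ simultaneously.}
\]
\end{lemma}

\section{Upper bound}\label{sec:upper}

We use the closed form only up to an index $s\le t$, and incorporate $X_s$. Let
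\[
R=I+B^{\T}X_sB,\qquad K=R^{-1}B^{\T}X_sA,
\]
so that $A_s=A-BK$. Given a unit vector $x_0=\xi$ and $v=(v_0,\dots,v_{t-1})$, apply the controls $u_j=-Kx_j+R^{-1/2}v_j$ and put
\begin{equation}\label{eq:phi}
\phi(v)=\sum_{j=0}^{t-1}\bigl(\|Cx_j\|^2+\|u_j\|^2\bigr)+x_t^{\T}X_sx_t .
\end{equation}
By dynamic programming, $\min\phi=\xi^{\T}X_{s+t}\xi$.

\begin{algorithm}[h]
\caption{Optimal costs by a short Toeplitz phase and matrix-free sweeps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE products with $A$ and $A^{\T}$; $B$, $C$, $\xi_1,\dots,\xi_k$ and $t$.
\STATE Set $s=\lceil t\sqrt{k/r}\,\rceil$ and compute $T_s$, $R$ and $K$.
\STATE For each $\xi=\xi_i$, start from $v=0$ and repeat $v\leftarrow v-\frac12\nabla\phi(v)$ a total of $\lceil t/s\rceil$ times.
\ENSURE the final value $\phi(v)$ for each $\xi_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, Algorithm~\ref{alg} has error at most $\rho^{2t}$ on $\cS(\rho,\kappa,l,m)$ and uses at most $16t\sqrt{kr}$ products.
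\end{theorem}

\begin{proof}
For $c_1\ge5$, condition \eqref{eq:hyp} gives $1/\delta\le t$ and $\rho^s\le\delta^2/(4\kappa^5)$.
Summing the identity
\[
\|Cx\|^2+\|u\|^2+(Ax+Bu)^{\T}X_s(Ax+Bu)=x^{\T}X_{s+1}x+\|R^{1/2}(u+Kx)\|^2
\]
along the trajectory yields
\[
\phi(v)=\xi^{\T}X_s\xi+\|v\|^2+\|\widehat V\xi+\widehat Tv\|^2,
\]
where $\widehat V,\widehat T$ are the matrices $V_t,T_t$ of the triple $\bigl(A_s,\,BR^{-1/2},\,(X_{s+1}-X_s)^{1/2}\bigr)$.

The matrix $A_s-A_\star=BR^{-1}B^{\T}(X_\star-X_s)A_\star$ has norm at most $\kappa^4\rho^{2s}$, and $\sum_j\|A_\star^j\|\le\kappa/\delta$.
Expanding the powers of $A_s$ around $A_\star$ gives
\[
\sum_{j\ge0}\|A_s^j\|\le\frac{\kappa/\delta}{1-\kappa^5\rho^{2s}/\delta}\le\frac{2\kappa}{\delta}.
\]
Also $\|X_{s+1}-X_s\|\le\kappa\rho^{2s}$ by monotonicity. Hence $\|\widehat V\|^2,\|\widehat T\|^2\le4\kappa^5\rho^{2s}/\delta^2\le\rho^s$.

Each iteration multiplies the difference between $v$ and the minimizer by $-\widehat T^{\T}\widehat T$, which commutes with the Hessian. So it multiplies $\phi-\min\phi$ by at most $\rho^{2s}$.
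Initially $\phi-\min\phi\le\|\widehat V\|^2\le1$, and thus finally $0\le\phi-\min\phi\le\rho^{2t}$.
Since $0\le\xi^{\T}X_\star\xi-\min\phi\le\kappa\rho^{2s+2t}\le\rho^{2t}$, the error bound follows.

Now count the products. If $l\le m$, the blocks $CA^j$ with $j\le s$ give $T_s,R,K$ by \eqref{eq:closed}.
If $m<l$, the blocks $A^jB$ with $j<s$ give $T_s$, $V_sB$ and $R$, and Horner's rule gives $K^{\T}=A^{\T}V_s^{\T}(I+T_sT_s^{\T})^{-1}V_sBR^{-1}$ with $ms$ more products.
So Step~1 takes at most $2rs\le4t\sqrt{kr}$ products.

The states in \eqref{eq:phi} take $t$ products, and $p_t=X_sx_t$ takes at most $2s\le2t$ by \eqref{eq:closed}.
The sweep $p_j=A_s^{\T}p_{j+1}+C^{\T}Cx_j-K^{\T}u_j$ takes at most $t$, and it gives $\frac12\partial\phi/\partial v_j=R^{-1/2}(u_j+B^{\T}p_{j+1})$.
Each initial state needs $\lceil t/s\rceil+1\le3\sqrt{r/k}$ such evaluations. Together they take at most $12t\sqrt{kr}$ products.
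\end{proof}

\section{Lower bound}\label{sec:lower}

Initial states may be repeated, so a lower bound for some $k$ holds for all larger $k$.
If $k>r/100$, we replace $k$ by $\max\{1,\lfloor r/100\rfloor\}\ge k/200$, which affects only $c_0$ and $c_1$.
Two cases remain:
\[
\text{(I)}\quad k\le r/100,\qquad\qquad\text{(II)}\quad k=1\text{ and }r<100.
\]
Case (II) is short and is treated at the end. In both cases put
\begin{gather*}
\lambda=\rho^2,\qquad h=\lfloor t/100\rfloor,\qquad L=20h,\qquad\alpha=1/L,\qquad\sigma=h\sqrt{k/r},\\
q=\lfloor h\sqrt{kr}/100\rfloor,\qquad d=q+2kL,\qquad\Lambda=3(d+r),\qquad N=\Lambda^5.
\end{gather*}
We prove that $q$ products do not suffice.
Note that $\Lambda\le6rt$. So for any prescribed absolute constant $a$, condition \eqref{eq:hyp} with a large enough $c_1$ gives
\begin{equation}\label{eq:large}
\alpha\le\delta/4,\qquad\Lambda\ge a,\qquad N^a\le\rho^{-\sigma}\le\rho^{-h}.
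\end{equation}
We write $f\lesssim g$ if $f\le N^{O(1)}g$, with an absolute exponent that does not depend on $c_1$.
We write $f\doteq g$ if $\|f-g\|\lesssim\lambda^L$, uniformly in the time index when $f,g$ are sequences.
Factors such as $r,k,L,\Lambda,1/\delta$ and $1/\lambda$ are absorbed by this notation.

\subsection{The hard systems}\label{ssec:hard}

Let $U$ be Haar distributed on the orthogonal matrices of order $N$.
Let $E,F\in\R^{N\times r}$ and $H=[b_1,\dots,b_k]$ be such that $[E,F,H]$ consists of the first $2r+k$ columns of $I_N$.
In case (I) we take
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}\lambda\Sigma&0\\ \alpha\,[\,0\ \cdots\ 0\ H\,]&\lambda U\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ \alpha E\end{bmatrix},\qquad
C=\begin{bmatrix}0&\alpha F^{\T}\end{bmatrix},
\end{equation}
where $\Sigma$ is the lower block shift with $L$ blocks of order $k$. We pad $B$ and $C$ with zeros to $m$ columns and $l$ rows.
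The state $\xi_i$ is the $i$-th coordinate vector. It travels down a delay line and enters $\R^N$ at time $L$ as $\alpha\lambda^{L-1}b_i$.
A product with $A$ or $A^{\T}$ can be simulated by one product with $U$ or $U^{\T}$.

The delay line lets us replace the control problem by a periodic one. For $L$-periodic sources $e_j,e'_j\in\R^N$, consider
\begin{equation}\label{eq:kkt}
x_j=\lambda Ux_{j-1}-\alpha^2EE^{\T}p_j+e_j,\qquad
p_j=\lambda U^{\T}p_{j+1}+\alpha^2FF^{\T}x_j+e'_j\qquad(j\in\mathbb Z).
\end{equation}
Put $u_j=-\alpha E^{\T}p_j$, $y_j=\alpha F^{\T}x_j$ and $z_j=U^{\T}p_{j+1}$. For bounded sequences, \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:series}
x_j=\sum_{s\ge0}\lambda^sU^s(\alpha Eu_{j-s}+e_{j-s}),\qquad
p_j=\sum_{s\ge0}\lambda^sU^{-s}(\alpha Fy_{j+s}+e'_{j+s}).
\end{equation}
The right-hand side is a contraction of $(x,p)$ in the supremum norm, with factor $\alpha^2/(1-\lambda)\le1/4$.
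So there is a unique $L$-periodic solution, and the solution operator has norm $\lesssim1$.
By Cramer's rule the solution is a rational function of $U$ of degree $\lesssim1$, whose denominator vanishes at no orthogonal matrix.

The \emph{$i$-th trajectory} $(x^i,p^i)$ is the solution with $e'=0$, $e_j=b_i$ when $L$ divides $j$, and $e_j=0$ otherwise. Define
\[
\Phi=\sum_{i=1}^kb_i^{\T}p^i_0,\qquad
(\cG u)_j=\alpha^2\sum_{s\ge0}\lambda^sF^{\T}U^sE\,u_{j-s},\qquad
\cW=(I+\cG\cG^*)^{-1}.
\]
The operator $\cW$ is the two-sided counterpart of the inverse in \eqref{eq:closed}.

\begin{lemma}\label{lm:hard}
The triple \eqref{eq:hard} lies in $\cS(\rho,1,l,m)$ and has $\|A\|\le\rho$.
Estimates of its $k$ costs with error $\rho^{2t}$ yield a number $\widehat\Phi$ with $|\Phi-\widehat\Phi|\le2k\rho^L$. Moreover,
\begin{equation}\label{eq:grad}
\partial_\Omega\Phi=2\lambda\sum_{i=1}^k\sum_{j=0}^{L-1}(z^i_j)^{\T}\Omega x^i_j .
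\end{equation}
\end{lemma}

\begin{proof}
We have $\|A\|\le\lambda+\alpha\le\rho-\delta/4$. The zero control shows that $\|X_\star\|\le\alpha^2/\delta\le1$.
Hence $\|A_j\|,\|A_\star\|\le(1+\alpha^2)\|A\|\le\rho$, and \eqref{eq:error} gives \eqref{eq:class} with $\kappa=1$.

Fix $i$, and let $v_j=\alpha\lambda^jF^{\T}U^jb_i$ for $j\ge0$ and $v_j=0$ for $j<0$.
Shift time by $L$ and index each control by the first state it affects. Then $\xi_i^{\T}X_\star\xi_i=\alpha^2\lambda^{2L-2}J^+$, where
\[
J^+=\min\bigl\{\|u\|^2+\|v+\cG u\|^2:\ u\in\ell^2(\mathbb Z),\ u_j=0\text{ for }j\le-L\bigr\}.
\]
Without the constraint, the minimizer is $u=-\cG^*\cW v$, and the minimum $J$ is the coefficient at $0$ of the convolution $v^*\cW v$.
On the $i$-th trajectory, \eqref{eq:series} shows that $y$ is $\cW$ applied to the periodization of $v$, and that $b_i^{\T}p^i_0=\sum_sv_s^{\T}y_s$.
So $b_i^{\T}p^i_0$ is the sum of the coefficients of $v^*\cW v$ at all multiples of $L$.

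The norm $\sum_j\rho^{-|j|}\|a_j\|$ is submultiplicative under convolution, and it is at most $\alpha/\delta\le1/4$ for $v$ and $\cG$.
So it is at most $1/15$ for $u$ and for $v^*\cW v$. This gives $|b_i^{\T}p^i_0-J|\le\rho^L/15$.
Deleting the entries $j\le-L$ of $u$ gives $0\le J^+-J\le2(\rho^L/15)^2$.
Thus $|J^+-b_i^{\T}p^i_0|\le\rho^L$.
An error $\rho^{2t}$ in the cost is an error at most $L^2\rho^{2t-4L}\le\rho^L$ in $J^+$, by $5L\le t$ and \eqref{eq:large}. This proves the second claim.

Finally, the $i$-th trajectory is the stationary point of
\[
\sum_{j=0}^{L-1}\Bigl(\alpha^2\|F^{\T}x_j\|^2-\alpha^2\|E^{\T}p_j\|^2+2p_j^{\T}(\lambda Ux_{j-1}+e_j-x_j)\Bigr),
\]
with stationary value $b_i^{\T}p^i_0$. A variation $\dot U$ therefore changes this value at the rate $2\lambda\sum_jp_{j+1}^{\T}\dot Ux_j$, which gives \eqref{eq:grad}.
\end{proof}

\subsection{What the products reveal}\label{ssec:reveal}

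Suppose that $q$ products suffice. Fixing the random choices gives a deterministic algorithm that succeeds with probability at least $2/3$ over $U$.
Call $a\mapsto Ua$ a forward query and $a\mapsto U^{\T}a$ a backward query.
After $\nu$ queries, let $\cR_\nu$ be the span of the forward query vectors and the backward answers. This is the subspace on which $U$ is known.
We may assume that there are exactly $q$ queries, and that query $\nu+1$ is a unit vector orthogonal to $\cR_\nu$ if forward, and to $U\cR_\nu$ if backward.

Given the first $\nu$ answers, $U$ is uniform among the orthogonal matrices with the known action on $\cR_\nu$.
This standard fact (compare \cite[Theorem~3.1]{DEM}) follows by induction, since fixing a row or a column of a Haar matrix leaves the complementary block Haar distributed.
In particular, Lemma~\ref{lm:anti} applies conditionally with $\cR=\cR_\nu$.

Let $\cK_\nu$ be the span of the columns of $E,F,H$ and of the first $\nu$ queries and answers. It contains $\cR_\nu$ and $U\cR_\nu$.
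The columns of $E,F,H$ are called \emph{seeds}. If query $\nu+1$ lies outside $\cK_\nu$, its normalized component orthogonal to $\cK_\nu$ is a further seed. Put
\[
\cV_j=\spn\{U^sf:\ |s|\le j,\ f\text{ is a seed}\}.
\]
There are at most $\Lambda$ seeds, and $\cK_\nu\subset\cV_\nu$ by induction.

\begin{lemma}\label{lm:gram}
With probability at least $0.99$, both of the following hold.
\begin{enumerate}
\item The Gram matrix of the vectors $U^sf$, for $|s|\le\Lambda$ and all seeds $f$, is within $1/2$ of $I$ in norm.
\item The same is true of the vectors $U^sf_*$, $|s|\le\Lambda$, for some unit vector $f_*\perp\cV_{3\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An off-diagonal entry of the first matrix has the form $f^{\T}U^sf'$ with $|s|\le2\Lambda$. Here either $f'$ is an earlier seed than $f$, or $f'=f$ and $s\ne0$.
Condition on the $\nu$ answers received before $f$ is created, and let $\cK=\cK_\nu$. For an initial seed, let $\cK$ be the span of the earlier seeds instead.
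Then $f\perp\cK$, and the law of $U$ is invariant under conjugation by orthogonal maps fixing $\cK$ pointwise.
So we may replace $f$ by an independent uniform unit vector $\varphi\in\cK^\perp$ without changing the law of the entry.
For the second matrix, choose $f_*=\varphi$ uniformly among the unit vectors of $\cV_{3\Lambda}^\perp$.

In either case, given $U$, the vector $\varphi$ is uniform on a sphere in dimension $N'\ge N-7\Lambda^2$. The moments of the sphere give
\[
\E_\varphi(\varphi^{\T}U^sf')^2\le\frac1{N'},\qquad
\E_\varphi(\varphi^{\T}U^s\varphi)^2\le\frac{(|\tr U^s|+7\Lambda^2)^2+2N}{N'^2}.
\]
A Haar orthogonal matrix satisfies $\E(\tr U^s)^2\le|s|+1$ for $1\le|s|\le N/4$ \cite{DE}.
So every off-diagonal entry has second moment $O(1/N)$.
There are $O(\Lambda^4)$ entries and $N=\Lambda^5$. Markov's inequality for the squared Frobenius norm and \eqref{eq:large} finish the proof.
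\end{proof}

\paragraph{Time reversal}
System \eqref{eq:kkt} keeps its form under
\begin{equation}\label{eq:reverse}
U\to U^{\T},\qquad E\leftrightarrow F,\qquad(x_j,p_j)\to(p_{-j},-x_{-j}),\qquad(e_j,e'_j)\to(e'_{-j},-e_{-j}).
\end{equation}
This substitution exchanges forward and backward queries. It replaces $\cR_\nu$ by $U\cR_\nu$, and $(x_j,z_j)$ by $(Uz_{-j-1},-Ux_{-j-1})$.
It preserves the seeds and the event in Lemma~\ref{lm:gram}, and it preserves \eqref{eq:grad} up to sign.
About the sources, Lemmas~\ref{lm:test} and~\ref{lm:step} below use only that they lie in the range of $H$ and have norm at most one. So their proofs apply to the reversed system too.

\subsection{Test directions}\label{ssec:test}

We now construct perturbations of $U$ that the algorithm cannot see and whose effect we can compute.
For $a\in\cP$ and a scalar sequence $\gamma$, write
\[
(\cC_a\gamma)_j=\alpha\sum_{s\ge1}\lambda^sa_s\gamma_{j-s},\qquad\text{so that}\qquad
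(\cC_a^*y)_j=\alpha\sum_{s\ge1}\lambda^sa_s^{\T}y_{j+s}.
\]

\begin{lemma}\label{lm:test}
On the event in Lemma~\ref{lm:gram}, there is an $S$-invariant subspace $\cN\subset\cP$ of dimension at most $d$ with the following property.
Let $\hat g,\hat\psi\in\cP$ be orthogonal to $\cN$, with degree at most $\Lambda$ and norm at most one. Let $\mu_s\in[-1,1]$ for $|s|\le\Lambda$.
Then there are $g,\psi\perp\cK_q$ of norm $\lesssim1$ such that every trajectory satisfies
\begin{equation}\label{eq:orth}
g^{\T}x_j\doteq g^{\T}z_j\doteq\psi^{\T}x_j\doteq\psi^{\T}z_j\doteq0 .
\end{equation}
Moreover, let $\omega$ be a unit vector, $\Omega=g\omega^{\T}-\omega g^{\T}$, $\gamma_j=\omega^{\T}x_j$ and $\gamma'_j=\omega^{\T}z_j$. With a dot denoting $\partial_\Omega$,
\begin{align}
\psi^{\T}\dot x_j&\doteq\sum_{s=1}^{\Lambda}\lambda^s\mu_s\gamma_{j-s},\label{eq:dx}\\
\psi^{\T}\dot z_j&\doteq\lambda^{-1}(\cC_{\hat\psi}^*\cW\cC_{\hat g}\gamma)_j-\sum_{s=0}^{\Lambda}\lambda^s\mu_{-s}\gamma'_{j+s}.\label{eq:dz}
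\end{align}
\end{lemma}

\begin{proof}
First we define $\cN$. Each $v\in\cV_\Lambda$ has a unique expansion in the vectors $U^sf$.
Let $v_s\in\R^r$ collect its coefficients at the columns of $U^{-s}F$, and put $\pi(v)=\sum_{s=1}^{\Lambda}v_sw^s$.
The map $\pi$ vanishes on seeds, and
\[
\pi(Uv)=S\pi(v),\qquad S\pi(U^{\T}v)=\pi(v)\qquad(v\in\cV_{\Lambda-1}).
\]
If $a$ is query $\nu+1$, then $\pi(a)\in\pi(\cK_\nu)$. By induction, $\pi(\cK_\nu)$ is $S$-invariant and has dimension at most $\nu$.
For each trajectory put
\[
\upsilon_j(w)=\sum_{s=1}^{2L-j}\lambda^sy_{j+s}w^s\qquad(0\le j\le2L).
\]
Then $S\upsilon_j=\lambda\upsilon_{j+1}$ and $\upsilon_{2L}=0$.
Let $\cN$ be the span of $\pi(\cK_q)$ and all these polynomials. It is $S$-invariant, and $\dim\cN\le q+2kL=d$.

Next we define $g$ and $\psi$. There are $g_0,\psi_0\in\cV_\Lambda$, of norm at most $\sqrt2$, with
\[
g_0^{\T}v=\langle\hat g,\pi(v)\rangle,\qquad\psi_0^{\T}v=\langle\hat\psi,\pi(v)\rangle\qquad(v\in\cV_\Lambda).
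\]
Put $g=g_0+f_*$ and $\psi=\psi_0+\psi_*$, with $\psi_*$ in the span of $U^sf_*$, $|s|\le\Lambda$.
This span is orthogonal to $\cV_{2\Lambda}$, so $\psi^{\T}U^sg=\psi_0^{\T}U^sg_0+\psi_*^{\T}U^sf_*$ for $|s|\le\Lambda$.
By Lemma~\ref{lm:gram} we can choose $\psi_*$, of norm $\lesssim1$, so that
\[
\psi^{\T}U^sg=\mu_s\qquad(|s|\le\Lambda).
\]
By construction $g\perp\cK_q$, and
\[
F^{\T}U^sg=\hat g_s\quad(1\le s\le\Lambda),\qquad E^{\T}U^sg=0,\quad H^{\T}U^sg=0\quad(|s|\le\Lambda).
\]
The same holds for $\psi$ with $\hat\psi$.
The terms with $s\ge L$ in \eqref{eq:series} contribute $\doteq0$. Hence $g^{\T}x_j\doteq0$, and $g^{\T}z_j\doteq\alpha\lambda^{-1}\langle\hat g,\upsilon_j\rangle=0$ for $0\le j<L$.
Periodicity and the same argument for $\psi$ give \eqref{eq:orth}.

Finally, $(\dot x,\dot p)$ solves \eqref{eq:kkt} with the sources
\[
e_j=\lambda U\Omega x_{j-1}\doteq\lambda Ug\,\gamma_{j-1},\qquad e'_j=-\lambda\Omega z_j\doteq-\lambda g\,\gamma'_j .
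\]
Since $\dot z_j=U^{\T}\dot p_{j+1}-\Omega z_j$, formula \eqref{eq:series} gives
\begin{align*}
\dot x_j&\doteq\alpha\sum_{s\ge0}\lambda^sU^sE\dot u_{j-s}+\sum_{s\ge1}\lambda^sU^sg\,\gamma_{j-s},\\
\dot z_j&\doteq\alpha\sum_{s\ge1}\lambda^{s-1}U^{-s}F\dot y_{j+s}-\sum_{s\ge0}\lambda^sU^{-s}g\,\gamma'_{j+s}.
\end{align*}
It also gives $\dot y\doteq\cG\dot u+\cC_{\hat g}\gamma$ and $\dot u\doteq-\cG^*\dot y$, the latter because $E^{\T}U^{-s}g=0$ for $0\le s\le\Lambda$.
Thus $\dot y\doteq\cW\cC_{\hat g}\gamma$. Multiplying the two displayed formulas by $\psi^{\T}$ proves \eqref{eq:dx} and \eqref{eq:dz}.
\end{proof}

\subsection{The Gram determinant}\label{ssec:det}

Assume case (I). Let $P_\nu$ be the orthogonal projector onto $\cR_\nu^\perp$, and let $Z_\nu\in\R^{2N\times kL}$ have the columns
\[
\begin{bmatrix}P_\nu x^i_j\\P_\nu z^i_j\end{bmatrix},\qquad1\le i\le k,\quad0\le j<L .
\]
With $\beta=\lambda^{2h}/4\ge\lambda^L$, define
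\[
Y_\nu=\begin{bmatrix}Z_\nu\\ \beta I\end{bmatrix},\qquad
\Psi_\nu=\det(I+\beta^{-2}Z_\nu^{\T}Z_\nu),\qquad\eta=\lambda^{2+4d/r}.
\]
Time reversal changes $Z_\nu$ by an orthogonal left factor and a column permutation, so it preserves $\Psi_\nu$.
Since $d/r\le\sigma/100+40\sigma\sqrt{k/r}\le4.01\sigma$, we have
\begin{equation}\label{eq:eta}
\eta^{-1}\lesssim\lambda^{-17\sigma},\qquad\sigma\le h/10 .
\end{equation}

Call $U$ \emph{regular} if it lies in the event of Lemma~\ref{lm:gram} and the following hold, for both the original and the reversed system.
\begin{enumerate}
\item[(R1)] Suppose query $\nu+1$ is forward, so that the first $\nu$ answers determine $P_{\nu+1}$.
Let $\Pi$ be the orthogonal projector onto the range of $Y_{\nu+1}$, viewed as a function of $U$ with $P_{\nu+1}$ fixed.
Then $\|\partial_\Omega\Pi\|\lesssim\|\Omega\|$ for all skew-symmetric $\Omega$ with $\Omega\cR_\nu=0$.
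\item[(R2)] $|\partial_\Omega\partial_{\Omega'}\Phi|\lesssim\|\Omega\|\,\|\Omega'\|\,|\Phi-\widehat\Phi|$ for all skew-symmetric $\Omega,\Omega'$ that vanish on $\cR_q$.
\end{enumerate}
Here $\widehat\Phi$ is computed from the output as in Lemma~\ref{lm:hard}.

The matrix $U$ is regular with probability at least $0.98$.
For (R1), condition on $\nu$ answers and apply Lemma~\ref{lm:anti} to the entries of $\Pi=Y_{\nu+1}(Y_{\nu+1}^{\T}Y_{\nu+1})^{-1}Y_{\nu+1}^{\T}$, which are bounded by one.
For (R2), condition on all answers, which fixes $\widehat\Phi$. Apply the lemma to $\Phi-\widehat\Phi$, and to $\partial_{\Omega'}\Phi$ for $\Omega'$ in an orthonormal basis of the admissible matrices.
The number of these functions and their degrees are $\lesssim1$, so $K=N^{O(1)}$ suffices for a union bound.
Both properties hold for all directions at once. We may therefore use directions that depend on $U$.

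\begin{lemma}\label{lm:step}
If $U$ is regular, then $\Psi_\nu\le\lambda^{-72\sigma}\Psi_{\nu+1}$ for $0\le\nu<q$.
\end{lemma}

\begin{proof}
By time reversal we may assume that query $\nu+1$ is a forward query $\omega$.
Fix $c=(c_{ij})\in\R^{kL}$ and put
\[
M=\|Y_{\nu+1}c\|\ge\lambda^L\|c\|,\qquad
\gamma_s=\sum_{i,j}c_{ij}\,\omega^{\T}x^i_{j+s},\qquad
\gamma'_s=\sum_{i,j}c_{ij}\,\omega^{\T}z^i_{j+s}.
\]
These sequences are $L$-periodic, their entries are $\lesssim\|c\|$ in modulus, and
\begin{equation}\label{eq:split}
\|Y_\nu c\|^2=M^2+\gamma_0^2+\gamma_0'^2 .
\end{equation}

Take any $g,\psi,\Omega$ from Lemma~\ref{lm:test}. Then $\Omega\cR_\nu=0$ and $P_{\nu+1}\psi=\psi$.
Let $\zeta\in\R^{2N}$ be $(\psi,0)$ or $(0,\psi)$.
The vector $(\zeta,-\beta^{-1}Z_{\nu+1}^{\T}\zeta)$ is orthogonal to the range of $Y_{\nu+1}$, and its norm is $\lesssim1$ by \eqref{eq:orth}.
Differentiating $\Pi Y_{\nu+1}=Y_{\nu+1}$ gives $(I-\Pi)\dot Y_{\nu+1}=\dot\Pi Y_{\nu+1}$.
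So (R1) yields $|\zeta^{\T}\dot Z_{\nu+1}c|\lesssim M$.
The right-hand sides of \eqref{eq:dx} and \eqref{eq:dz} commute with time shifts, and therefore
\begin{equation}\label{eq:tests}
\Bigl|\sum_{s=1}^{\Lambda}\lambda^s\mu_s\gamma_{-s}\Bigr|\lesssim M,\qquad
\Bigl|\lambda^{-1}(\cC_{\hat\psi}^*\cW\cC_{\hat g}\gamma)_0-\sum_{s=0}^{\Lambda}\lambda^s\mu_{-s}\gamma'_s\Bigr|\lesssim M .
\end{equation}

First choose $\hat g=\hat\psi=0$, and let $\mu$ run through the coordinate sequences.
This gives $|\gamma'_0|\lesssim M$, and $\lambda^s|\gamma_{-s}|\lesssim M$ for $1\le s\le L$.
For a sequence $a$ put $\|a\|_*^2=\sum_{s\in\mathbb Z}\lambda^{2|s|}\|a_s\|^2$.
Let $\gamma^0$ agree with $\gamma$ for $0\le s<L$ and vanish elsewhere.
The indices $|s|\ge L$ contribute $\lesssim\lambda^L\|c\|\le M$ to the norm, so
\begin{equation}\label{eq:past}
\|\gamma-\gamma^0\|_*\lesssim M .
\end{equation}

In this norm a shift by $s$ has norm at most $\lambda^{-|s|}$. Hence $\|\cC_{\hat g}\|_*\lesssim1$ for every $\hat g$ allowed in Lemma~\ref{lm:test}.
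On $L$-periodic sequences the shift also has norm at most $\lambda^{-L}$.
On such sequences, therefore, $\cG$ and $\cG^*$ have norm at most $\alpha^2(L+1/\delta)\le1/2$, and $\|\cW-I\|_*\le1/3$.

Now let $\theta_1,\dots,\theta_r$ come from Lemma~\ref{lm:shift} applied to $\cN$. Choose $\hat g=\theta_i$ and $\mu=0$, and put
\[
\Gamma(w)=\sum_{s=0}^{L-1}\lambda^s\gamma_sw^s,\qquad
\Delta_i(w)=\alpha\,\theta_i(\lambda^2w)\Gamma(w)=\sum_{s\ge1}\lambda^s(\cC_{\hat g}\gamma^0)_s\,w^s .
\]
Then $\Delta_i\perp\cN$, $\deg\Delta_i\le2d+L\le\Lambda$, and $\|\Delta_i\|=\|\cC_{\hat g}\gamma^0\|_*$.
If $\Delta_i\ne0$, choose $\hat\psi=\Delta_i/\|\Delta_i\|$.
The functional $a\mapsto(\cC_{\hat\psi}^*a)_0$ has norm at most $\alpha$, and it takes the value $\alpha\|\Delta_i\|$ at $\cC_{\hat g}\gamma^0$.
Since $\cC_{\hat g}\gamma$ is periodic,
\[
\|\cW\cC_{\hat g}\gamma-\cC_{\hat g}\gamma^0\|_*\le\tfrac13\|\Delta_i\|+\tfrac43\|\cC_{\hat g}(\gamma-\gamma^0)\|_* .
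\]
Together with \eqref{eq:tests} and \eqref{eq:past}, this gives $\|\Delta_i\|\lesssim M$.
Parseval's identity and Lemma~\ref{lm:shift} on the circle of radius $\lambda^2$ now yield
\[
\alpha^2r\eta^2\gamma_0^2\le\alpha^2r\eta^2\|\Gamma\|^2\le\sum_{i=1}^r\|\Delta_i\|^2\lesssim M^2 .
\]

By \eqref{eq:split}, \eqref{eq:eta} and \eqref{eq:large}, we obtain $\|Y_\nu c\|\le\lambda^{-18\sigma}\|Y_{\nu+1}c\|$ for every $c$.
The matrices $Y_\nu^{\T}Y_\nu$ and $Y_{\nu+1}^{\T}Y_{\nu+1}$ differ by a matrix of rank at most two.
So at most two of their generalized eigenvalues differ from one, and each is at most $\lambda^{-36\sigma}$.
\end{proof}

\begin{lemma}\label{lm:ends}
If $U$ is regular, then $\Psi_0\ge\lambda^{-2kh^2}$. If in addition the algorithm succeeds on $U$, then $\Psi_q\le3$.
\end{lemma}

\begin{proof}
Truncate the series \eqref{eq:series} for $x^i_j$ at $s=\Lambda$, with an error $\doteq0$.
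For $0\le j,j'<h$, the coefficient of $U^{j'}b_{i'}$ in the truncated series is $\lambda^j$ if $(i',j')=(i,j)$, and zero otherwise.
If $c$ is supported on $j<h$, Lemma~\ref{lm:gram} therefore gives
\[
\|Z_0c\|\ge\bigl(\lambda^h/\sqrt2-N^{O(1)}\lambda^L\bigr)\|c\|\ge\lambda^h\|c\|/4 .
\]
So $Z_0$ has $kh$ singular values of size at least $\lambda^{-h}\beta$, which proves the first claim.

For the second, let $\omega\perp\cR_q$ be a unit vector. Use Lemma~\ref{lm:test} with $\hat g=\hat\psi=\theta_{i'}$ and $\mu=0$, and put $\Omega'=\psi\omega^{\T}-\omega\psi^{\T}$.
Write $\gamma^i_j=\omega^{\T}x^i_j$, and take inner products of sequences over one period.
Differentiate \eqref{eq:grad} for $\Omega'$ in the direction $\Omega$. By \eqref{eq:orth}--\eqref{eq:dz},
\[
\partial_\Omega\partial_{\Omega'}\Phi
\doteq2\lambda\sum_{i,j}\gamma^i_j\,\psi^{\T}\dot z^i_j
\doteq2\sum_i\langle\cC_{\theta_{i'}}\gamma^i,\cW\cC_{\theta_{i'}}\gamma^i\rangle
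\ge\sum_i\|\cC_{\theta_{i'}}\gamma^i\|^2,
\]
where the last step uses $\|\cG\|\le1$.
The left-hand side is $\lesssim\rho^L$ in modulus, by (R2) and Lemma~\ref{lm:hard}.
Sum over $i'$, and use the discrete Parseval identity and Lemma~\ref{lm:shift} on the circle of radius $\lambda$. The result is
\[
\alpha^2r\eta\sum_{i,j}(\omega^{\T}x^i_j)^2\lesssim\rho^L .
\]
This bounds the upper half of $Z_q$, and the same argument for the reversed system bounds the lower half.
By \eqref{eq:eta},
\[
\ln\Psi_q\le kL\beta^{-2}\|Z_q\|^2\lesssim\beta^{-2}\eta^{-1}\rho^L\lesssim\rho^{-8h-3.4h+20h}\le\rho^{8h}.
\]
Hence $\ln\Psi_q\le1$ by \eqref{eq:large}.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, suppose as above that $q$ products suffice.

In case (I), there is a regular $U$ on which the algorithm succeeds.
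Lemmas~\ref{lm:step} and~\ref{lm:ends}, with $q\sigma\le kh^2/100$, give
\[
\lambda^{-2kh^2}\le\Psi_0\le\lambda^{-72q\sigma}\Psi_q\le3\lambda^{-kh^2}.
\]
This contradicts \eqref{eq:large}.

In case (II), we have $q\le h/10$. Let $f$ be the first column of $F$, and take $A=\lambda U$, $B=0$, $C=\alpha f^{\T}$ (padded with zeros) and $\xi_1=b_1$.
This triple lies in $\cS(\rho,1,l,m)$ and has the cost
\[
J=\alpha^2\sum_{j\ge0}\lambda^{2j}\chi_j^2,\qquad\chi_j=f^{\T}U^jb_1 .
\]
Cramer's rule for the Stein equation shows that $J$ is rational in $U$, of degree $\lesssim1$.
Let $\widehat J$ be the output. Apply Lemma~\ref{lm:anti}, given all answers, to $J-\widehat J$ and to $\chi_{2q+2}$.
With positive probability both conclusions hold, the event in Lemma~\ref{lm:gram} occurs, and the algorithm succeeds.

For such a $U$, consider the basis of $\cV_\Lambda$ dual to the vectors in Lemma~\ref{lm:gram}.
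Let $g$ and $\omega$ be its elements dual to $U^{-q-1}f$ and $U^{q+1}b_1$.
They have norm at most $\sqrt2$ and are orthogonal to $\cV_q\supset\cR_q$.
For $\Omega=g\omega^{\T}-\omega g^{\T}$ and $j\le\Lambda$, the derivative
\[
\partial_\Omega\chi_j=\sum_{s=1}^jf^{\T}U^s\Omega U^{j-s}b_1
\]
equals one if $j=2q+2$, and zero otherwise. Hence $1\lesssim|\chi_{2q+2}|$ and $\partial_\Omega J\doteq2\alpha^2\lambda^{4q+4}\chi_{2q+2}$.
But $|\partial_\Omega J|\lesssim\rho^{2t}\le\lambda^L$. So $\lambda^{4q+4}\lesssim\lambda^{20h}$, which again contradicts \eqref{eq:large}.

In both cases $Q\ge q+1\ge h\sqrt{kr}/100$, and the dimension is at most $N+kL\le(2rt)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
Put $r'=\lfloor(ct/\ln t)^2\rfloor$ with $c>0$ small in terms of $\rho$.
For large $t$, condition \eqref{eq:hyp} holds with $r'$ in place of $r$ and with $k=\kappa=1$.
Apply Theorem~\ref{thm:main} and pad $B$ and $C$ with zeros.
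If $B=0$, then $\xi^{\T}X_s\xi=\sum_{j<s}\|CA^j\xi\|^2$ takes $s-1$ products, and $s=t+O(1)$ suffices by \eqref{eq:class}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $k\le r=\min\{l,m\}$ initial states, and in the high-accuracy range \eqref{eq:hyp}, the optimal costs of a DARE in the class \eqref{eq:class} take $\Theta(t\sqrt{kr})$ products in the worst case.
Up to a constant factor, the best strategy is to stop the Toeplitz closed form after a fraction $\sqrt{k/r}$ of its steps, incorporate the result, and finish with matrix-free sweeps.

The bounds count exact products only, and we have not optimized the constants or studied rounding errors.
The exact order outside \eqref{eq:hyp} remains open, including whether the factor $\ln t$ in Corollary~\ref{cor:stein} can be removed.
The lower bound uses nonsymmetric matrices and does not cover shifted linear solves. Symmetric state matrices and continuous-time equations therefore need a separate analysis.

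\appendix
\section{Shift-invariant subspaces and derivative estimates}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lm:shift}]
Let $\cM\subset\cP$ be any finite-dimensional $S$-invariant subspace.
We claim that its orthogonal complement in $\cP$ is $\Theta\cP$, where $\Theta$ is a product of $\dim\cM$ factors $I+(w-1)aa^{\T}$ with unit vectors $a\in\R^r$.
Each such factor is unitary for $|w|=1$ and has determinant $w$.

The claim is trivial for $\cM=0$. Otherwise $S$ is nilpotent on $\cM$, so some hyperplane $\cM'$ of $\cM$ contains $S\cM$.
This hyperplane is $S$-invariant, and by induction its complement is $\Theta'\cP$.
A unit vector $b\in\cM$ orthogonal to $\cM'$ then has the form $b=\Theta'b'$ with $b'\in\cP$.
Since $Sb\in\cM'$, we have $b\perp w\Theta'\cP$.
Multiplication by $\Theta'$ is an isometry, so $b'\perp w\cP$, that is, $b'=wa$ for a unit vector $a$.
The complement of $wa$ in $\cP$ is $(I+(w-1)aa^{\T})\cP$. This proves the claim.

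Apply it to $\cM=\cN+\{b(\lambda^2w):b\in\cN\}$, which is $S$-invariant and has dimension at most $2d$.
Let $\theta_1,\dots,\theta_r$ be the columns of $w\Theta(w)$. They have norm one and degree at most $2d+1$, and they are orthogonal to $\cN$.
For $b\in\cN$ we also have $\langle\theta_i(\lambda^2w),b\rangle=\langle\theta_i,b(\lambda^2w)\rangle=0$.
The complement of $\cN$ is invariant under multiplication by $w$, which gives item~1.
For item~2, apply the arithmetic-geometric mean inequality to the squared singular values of $\Theta(w)$:
\[
\sum_{i=1}^r\|\theta_i(w)\|^2\ge r|w|^2|\det\Theta(w)|^{2/r}\ge r|w|^{2+4d/r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:anti}]
A nonzero real trigonometric polynomial $\varphi$ of degree $D'\le D$ is a constant times $\prod_{i=1}^{2D'}\sin\frac{\tau-\tau_i}2$, with complex $\tau_i$.
Since $|\cot(x+\mathrm iy)|\le1/|\sin x|$,
\[
\Bigl|\frac{\varphi'(\tau)}{\varphi(\tau)}\Bigr|\le\frac12\sum_{i=1}^{2D'}\Bigl|\sin\frac{\tau-\Re\tau_i}2\Bigr|^{-1}.
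\]
If this exceeds $K$, then one of the sines is smaller than $D/K$ in modulus.
For $\tau$ uniform on $[0,2\pi]$, it follows that $|\varphi'(\tau)|>K|\varphi(\tau)|$ has probability at most $2D^2/K$. The same bound is trivial for $\varphi=0$.

Fix an orthonormal basis $a_1,a_2,\dots$ of $\cR^\perp$, and let $\Omega_{ij}=a_ia_j^{\T}-a_ja_i^{\T}$ for $i<j$.
The function $\tau\mapsto f_1(Ue^{\tau\Omega_{ij}})$ is a trigonometric polynomial of degree at most $D$, and $Ue^{\tau\Omega_{ij}}$ has the same law as $U$.
By Fubini's theorem, $|\partial_{\Omega_{ij}}f_1|\le K|f_1|$ except with probability $2D^2/K$, and likewise for $f_2$.
There are fewer than $N^2/2$ pairs $(i,j)$. So with probability at least $1-2N^2D^2/K$, we have $|\partial_{\Omega_{ij}}f|\le2K|f|$ for all of them.
Every admissible $\Omega$ is a combination of the $\Omega_{ij}$ with coefficients at most $\|\Omega\|$ in modulus, and $\partial_\Omega f$ is linear in $\Omega$.
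\end{proof}

\end{document}
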